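\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathit{poly}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Restrictions and Heavy Fourier Coefficients\\ of Functions on the Multislice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend Rao's identity for the Fourier coefficients of restrictions from the slice to every multislice, including the symmetric group.
We use it to find the blocks of Fourier coefficients of weight at least $\tau^2$.
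On the slice our algorithm runs in polynomial time and makes $O(n\tau^{-2}\log^2(2/\tau))$ queries, which is optimal up to the logarithmic factor.
We also show that the query complexity of this problem is $n^{\Theta(d^2)}/\tau^2$ on multislices with a fixed number $d$ of letters, and at least $2^{\Omega(\sqrt n)}$ on the symmetric group.
\end{abstract}

\section{Introduction}

Fourier analysis on the Boolean hypercube behaves well when variables are fixed.
The total weight of the coefficients whose indices share a prefix can be read off from the restrictions of the function.
This fact underlies the Kushilevitz-Mansour proof of the Goldreich-Levin theorem, which finds the large coefficients of a function from few queries~\cite{GL89,KM93}.
See~\cite{O14} for background.

The slice $\binom{[n]}{k}$ consists of the strings in $\{0,1\}^n$ with $k$ ones.
It has an orthonormal Fourier basis indexed by certain sets $S\subseteq[n]$, due to Srinivasan~\cite{S11} and Filmus~\cite{F16}.
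Write $f_z(x)=f(x\circ z)$ for the restriction of $f$ to the suffix $z$.
Rao~\cite{R21} proved that for $S\subseteq[n-t]$,
\begin{equation}\label{eq:rao}
\sum_{z\in\{0,1\}^t}\widehat{f_z}(S)^2=\sum_{S'\subseteq[n]\setminus[n-t]}\widehat f(S\cup S')^2,
\end{equation}
and deduced a Goldreich-Levin theorem for the slice.
With threshold $\tau$, the analysis there gives $\widetilde O(n/\tau^6)$ queries.
Earlier, Havl\'i\v{c}ek, Strelchuk and Temme~\cite{HST19} had adapted the Kushilevitz-Mansour algorithm to the same basis in order to simulate quantum circuits.

We work with larger alphabets.
Given nonnegative integers $\kappa=(\kappa_1,\ldots,\kappa_d)$ with sum $n$, the \emph{multislice} $M_\kappa$ is the set of strings in $[d]^n$ in which each letter $a$ occurs $\kappa_a$ times (see~\cite{FOW19,BKLM21}).
The slice is the case $d=2$, and the symmetric group is the case $\kappa=(1,\ldots,1)$.

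The Fourier coefficients $\widehat f(T,Q)$ of a function on $M_\kappa$ are indexed by a standard Young tableau $T$ and a semistandard tableau $Q$.
Those with the same $T$ form a vector $\widehat f(T)$, which we call a \emph{block}.
The norm of a block depends only on the action of $S_n$, and not on how the letters are named.
On the slice a block is a single coefficient, namely $\pm\widehat f(S)$ where $S$ is the second row of $T$.
Thus the following theorem contains Eq.~\eqref{eq:rao}.
Here $T\supseteq U$ means that the entries $1,\ldots,n-t$ of $T$ form the tableau $U$.

\begin{theorem}\label{thm:structure}
Let $f:M_\kappa\to\R$, and let $U$ be a standard tableau with $n-t$ boxes. Then
\[
\sum_{z\in[d]^t}\big\|\widehat{f_z}(U)\big\|_2^2=\sum_{T\supseteq U}\big\|\widehat f(T)\big\|_2^2 .
\]
Moreover, an orthogonal matrix that does not depend on $f$ maps $(\widehat{f_z}(U))_z$ to $(\widehat f(T))_{T\supseteq U}$.
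\end{theorem}

Theorem~\ref{thm:structure} follows quickly from the known recursion for the basis.
Most of our work goes into finding out what it gives algorithmically.
Define the \emph{weight} of $T$ by $W_f(T)=\|\widehat f(T)\|_2^2/|M_\kappa|$.
Call a list $L$ of tableaux \emph{$\tau$-correct} for $f$ if it contains every $T$ with $W_f(T)\ge\tau^2$ and no $T$ with $W_f(T)<\tau^2/4$.
On the slice this is the guarantee in~\cite[Theorem 1.2]{R21}.
Let $D$ be the largest number of coefficients in a block of $M_\kappa$ or of one of its restrictions.
We will see that $D\le(n+1)^{(d-1)(d-2)/2}$, so $D=1$ on the slice.

\begin{theorem}\label{thm:gl}
There is an algorithm that, given $0<\tau\le1$ and query access to $f:M_\kappa\to[-1,1]$, makes
\[
O\left(\frac{\sqrt D\,n\log d}{\tau^2}\,\log^2\frac2\tau\right)
\]
non-adaptive queries, runs in time $n^{O(d^2)}\poly(1/\tau)$, and with probability at least $1-1/(4n)$ outputs
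\begin{itemize}
\item a $\tau$-correct list of tableaux, and
\item a list of pairs $(T,Q)$ that contains every pair with $|\widehat f(T,Q)|\ge\tau\sqrt{|M_\kappa|}$ and no pair with $|\widehat f(T,Q)|<(\tau/2)\sqrt{|M_\kappa|}$.
\end{itemize}
\end{theorem}

Our last theorem shows that neither the factor $n/\tau^2$ nor an exponent of order $d^2$ can be avoided.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $\tau\ge2^{-n/100}$.
Consider randomized adaptive algorithms, with no bound on running time, that output a $\tau$-correct list with probability at least $2/3$ for every $f:M_\kappa\to\{-1,1\}$.
\begin{enumerate}
\item On the slice $\binom{[n]}{\lfloor n/2\rfloor}$, if $\tau\le1/8$, they need $\Omega(n/\tau^2)$ queries.
\item For each fixed $d\ge5$ there is $\tau_d>0$ such that, if $\tau\le\tau_d$, they need $\Omega_d\big(n^{d(d-4)/32-1/2}/\tau^2\big)$ queries on some multislice with $d$ letters.
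\item There is an absolute constant $\tau_0>0$ such that, if $\tau\le\tau_0$, they need $2^{\Omega(\sqrt n)}$ queries on the symmetric group.
\end{enumerate}
\end{theorem}

So for each fixed $d$, and $\tau$ in this range, the worst-case query complexity of finding the heavy blocks is $n^{\Theta(d^2)}/\tau^2$.
The authors of~\cite{HST19} remark that their method should extend to other branching diagrams of bounded degree, so some polynomial bound for fixed $d$ was to be expected.
To our knowledge, the query bound of Theorem~\ref{thm:gl} is new even for the slice, and the lower bounds are new.

Several ingredients come from earlier work.
Our algorithm examines many restrictions roughly and a few accurately.
This is a form of Levin's work investment strategy (see~\cite{G14}), and Cheraghchi and Lyu~\cite{CL26} use multiscale tests for the same purpose in the abelian sparse Fourier transform.
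The estimator in Claim~\ref{claim:one} is a standard U-statistic, as in~\cite{KV18}.
The first lower bound adapts the information argument for the hypercube~\cite{AC02}.
The other two use the method of rounded Gaussians developed for the Forrelation problem~\cite{RT19,T20,BS21}.
What we add there is the choice of Gaussians, whose spectra lie near the set of complex matrices with orthogonal rows and entries of modulus one.

\subsection{Future Work}

Three questions remain.
The first is whether the factor $\log^2(2/\tau)$ can be removed while keeping polynomial time.
The second is the constant in the exponent $\Theta(d^2)$, which we place between $1/32$ and $1/4$.

The third concerns single coefficients.
Parts 2 and 3 of Theorem~\ref{thm:lower} are about blocks, and do not apply to the second list in Theorem~\ref{thm:gl}.
With unlimited time, that list can be found from $O(n\log d/\tau^2)$ random samples.
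We do not know whether it can be found in time $\poly(n,d,1/\tau)$.

\section{Preliminaries}

We assume $n,d\ge2$.
Inner products and norms are unnormalized.
We identify functions on $[d]^n$ with tensors in $(\C^d)^{\otimes n}$, and we extend functions on $M_\kappa$ by zero.
The group $S_n$ permutes coordinates, and a $d\times d$ matrix $A$ acts as $A^{\otimes n}$.

A \emph{shape} is a Young diagram with at most $d$ rows.
A \emph{standard tableau} with $n$ boxes fills a shape with $1,\ldots,n$, increasing along rows and columns.
A \emph{semistandard tableau} fills it with letters of $[d]$, weakly increasing along rows and strictly increasing down columns.
For a string or a semistandard tableau $x$, the vector $\wt(x)\in\Z^d$ counts the occurrences of each letter.

The lower bounds use two tools.
The first is Gaussian interpolation (see~\cite[Section 7.2]{V18}).
If $g_+$ and $g_-$ are independent centered Gaussian vectors with covariances $K_+$ and $K_-$, and $\Gamma$ is smooth with bounded derivatives, then
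\begin{equation}\label{eq:interp}
\E\Gamma(g_+)-\E\Gamma(g_-)=\frac12\sum_{x,y}(K_+-K_-)(x,y)\int_0^1\E\,\partial_x\partial_y\Gamma\big(\sqrt t\,g_++\sqrt{1-t}\,g_-\big)\,dt .
\end{equation}
The second bounds the derivatives of a decision tree, by a restriction argument from~\cite{CHHL19}.

\begin{claim}\label{claim:tree}
Let $A$ be the multilinear extension of a decision tree $\{-1,1\}^N\to\{0,1\}$ of depth $q$.
For every $u\in[-1/2,1/2]^N$,
\[
\sum_x|\partial_xA(u)|=O(\sqrt q)\qquad\text{and}\qquad\sum_{x\ne y}|\partial_x\partial_yA(u)|=O\big(q\sqrt{1+\log N}\big).
\]
\end{claim}
\begin{proof}
By~\cite[Theorem 1.8]{SSW21}, the absolute values of the Fourier coefficients of $A$ of degree $j\ge1$ sum to at most $c^j\sqrt{\binom qj(1+\log N)^{j-1}}$ for an absolute constant $c$.
This is the case $u=0$.
In general, independently leave each variable $x$ free with probability $1/2$, and set it to $\pm1$ with probability $1/4\pm u_x/2$.
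The restricted function $A'$ is a decision tree of depth at most $q$, and $\E A'(v)=A(u+v/2)$.
Differentiate at $v=0$ and apply the first case to $A'$.
\end{proof}

\section{An orthonormal basis for the multislice}

We use the Schur basis, also called the Gelfand-Tsetlin basis.
The next theorem collects known facts about it.
They can be found in Bacon, Chuang and Harrow~\cite{BCH07}, and in Grinko, Burchardt and Ozols~\cite[Section 4 and Appendix A]{GBO23}, who give explicit formulas.

\begin{theorem}[Schur basis]\label{thm:basis}
For each shape $\lambda$ there is a real orthogonal matrix $C_\lambda$ of Clebsch-Gordan coefficients.
Its columns are indexed by pairs $(Q',a)$ with $Q'$ semistandard of shape $\lambda$ and $a\in[d]$.
Its rows are indexed by the semistandard tableaux $Q$ whose shape is $\lambda$ with one box added.
Set $\psi_{\emptyset,\emptyset}=1$.
If $T$ is standard, $Q$ has the same shape, and deleting the largest entry of $T$ leaves the tableau $U$ of shape $\lambda$, set
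\begin{equation}\label{eq:rec}
\psi_{T,Q}(y\circ a)=\sum_{Q'}C_\lambda(Q;Q',a)\,\psi_{U,Q'}(y).
\end{equation}
Then the following hold.
\begin{enumerate}
\item $C_\lambda(Q;Q',a)=0$ unless $\wt(Q)=\wt(Q')+e_a$. An entry can be computed in time polynomial in $|\lambda|$, $d$ and the number of bits of precision.
\item The functions $\psi_{T,Q}$ with $n$ boxes form an orthonormal basis of the functions on $[d]^n$. Those with a fixed $T$ span an irreducible representation $V_T$ of $GL_d$, whose highest weight is the shape of $T$.
\item The orthogonal projection $P_T$ onto $V_T$ is the product, over $i\le n$, of the isotypic projections of $S_i$ indexed by the shapes formed by the entries $1,\ldots,i$ of $T$. In particular, it is given by an element of $\R[S_n]$ that does not depend on $d$.
\end{enumerate}
\end{theorem}

By the first item, $\psi_{T,Q}$ is supported on $M_{\wt(Q)}$.
So the functions with $\wt(Q)=\kappa$ form an orthonormal basis for $M_\kappa$.
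For $d=2$ it is, up to signs, the basis of~\cite{S11,F16}.
We define
\[
\widehat f(T,Q)=\langle f,\psi_{T,Q}\rangle,\qquad \widehat f(T)=\big(\widehat f(T,Q)\big)_Q,
\]
so that $\|\widehat f(T)\|_2=\|P_Tf\|_2$.
Formally, $D$ is the largest number of semistandard tableaux with a given shape and a given weight $\kappa'$, over all $\kappa'\le\kappa$.

\begin{claim}\label{claim:eval}
We have $D\le(n+1)^{(d-1)(d-2)/2}$.
If $\wt(y)\le\kappa$, the vector $(\psi_{U,Q}(y))_Q$ can be computed to $b$ bits in time $n^{O(d^2)}\poly(b)$.
\end{claim}
\begin{proof}
A semistandard tableau of known shape is determined by the shapes formed by its letters $1,\ldots,a$, for $a<d$.
The $a$th shape has at most $a$ rows, and its size is fixed by the weight, so it is described by $a-1$ integers in $[0,n]$.
This gives the bound and a way to list the tableaux.
By Eq.~\eqref{eq:rec}, the vector is a product of at most $n$ submatrices of orthogonal matrices, each with at most $D$ rows and columns.
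\end{proof}

\subsection{The projection of a product function}

The lower bounds need the following computation, which rests on standard highest weight theory.

\begin{claim}\label{claim:product}
Let $\mu$ be a shape with $n$ boxes and $r$ rows, and set $\mu_{r+1}=0$.
Let $T$ fill it with $1,\ldots,n$ row by row.
Let $v_1,\ldots,v_r\in\C^d$, and let $\Delta_j$ be the determinant of the Gram matrix of $v_1,\ldots,v_j$.
Then
\[
\big\|P_T\big(v_1^{\otimes\mu_1}\otimes\cdots\otimes v_r^{\otimes\mu_r}\big)\big\|_2^2=c_\mu\prod_{j=1}^r\Delta_j^{\mu_j-\mu_{j+1}},
\qquad\text{where}\quad
c_\mu=\prod_{j<l}\frac{\mu_j-\mu_l+l-j}{\mu_j+l-j}.
\]
\end{claim}
\begin{proof}
Let $x^*=1^{\mu_1}\cdots r^{\mu_r}$, and let $\mathbf 1_{x^*}$ be its indicator function.
Write the $d\times d$ matrix with columns $v_1,\ldots,v_r,0,\ldots,0$ as $AR$, with $A$ unitary and $R$ upper triangular.
The product function is $A^{\otimes n}R^{\otimes n}\mathbf 1_{x^*}$, and $P_T$ commutes with both matrices.
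The vector $P_T\mathbf 1_{x^*}\in V_T$ has weight $\mu$, so it is a multiple of the highest weight vector.
Hence $R^{\otimes n}$ multiplies it by $\prod_jR_{jj}^{\mu_j}$.
Since $\Delta_j=|R_{11}\cdots R_{jj}|^2$, it remains to show that $\|P_T\mathbf 1_{x^*}\|_2^2=c_\mu$.

There is one semistandard tableau $Q_0$ of shape $\mu$ and weight $\mu$.
The sum of $\psi_{T',Q_0}(x)^2$ over the standard tableaux $T'$ of shape $\mu$ is the diagonal of a projection on $M_\mu$ that commutes with $S_n$.
So it is constant, and equals $\dim\mu/|M_\mu|$, where $\dim\mu$ is the number of such $T'$.

Suppose that $\psi_{T',Q_0}(x^*)\ne0$.
By Eq.~\eqref{eq:rec}, the first $\mu_1+\cdots+\mu_j$ entries of $T'$ form the shape of a semistandard tableau with letters in $[j]$.
That shape has at most $j$ rows and lies inside $\mu$, so it consists of the first $j$ rows of $\mu$.
As this holds for every $j$, we have $T'=T$.
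Therefore $\|P_T\mathbf 1_{x^*}\|_2^2=\dim\mu/|M_\mu|$.
This equals $c_\mu$ by the formula $\dim\mu=n!\prod_{j<l}(\mu_j-\mu_l+l-j)/\prod_j(\mu_j+r-j)!$.
\end{proof}

\section{Restrictions of functions on the multislice}

For $f:M_\kappa\to\R$ and $z\in[d]^t$, the restriction $f_z(x)=f(x\circ z)$ is a function on $M_{\kappa-\wt(z)}$.
It is zero if $\kappa-\wt(z)$ has a negative entry.
We first fix a single letter.
For $d=2$ this step is~\cite[Theorem 4.2]{R21}.

\begin{claim}\label{claim:step}
Let $f:[d]^n\to\R$, and let $U$ be a standard tableau of shape $\lambda$ with $n-1$ boxes. Then
\[
\big(\widehat f(T,Q)\big)_{T\supseteq U,\,Q}=C_\lambda\,\big(\widehat{f_a}(U,Q')\big)_{Q',\,a}.
\]
\end{claim}
\begin{proof}
A tableau $T\supseteq U$ is determined by its shape, so the pairs $(T,Q)$ correspond to the rows of $C_\lambda$.
Multiply Eq.~\eqref{eq:rec} by $f(y\circ a)$ and sum over $y$ and $a$.
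\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We prove the second statement for all functions on $[d]^n$, by induction on $t$.
The case $t=0$ is trivial.
For $t\ge1$, apply the inductive hypothesis to each $f_a$.
This gives an orthogonal map from $(\widehat{f_z}(U))_z$ to $(\widehat{f_a}(U'))_{a,U'}$, where $U'\supseteq U$ has $n-1$ boxes.
Then apply Claim~\ref{claim:step} to each $U'$.
The identity follows by taking norms.
\end{proof}

For $U$ with $i\le n$ boxes, define $W_f(U)=\sum_{T\supseteq U}W_f(T)$.
Let $z$ be the last $n-i$ letters of a uniform element of $M_\kappa$.
A given $z$ has probability $|M_{\kappa-\wt(z)}|/|M_\kappa|$, so Theorem~\ref{thm:structure} says that
\begin{equation}\label{eq:avg}
W_f(U)=\E_z\big[W_{f_z}(U)\big].
\end{equation}
If $|f|\le1$, then by Parseval's identity the weights of the tableaux with $i$ boxes sum to at most $1$.

\section{A Goldreich-Levin Theorem for the multislice}

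We now prove Theorem~\ref{thm:gl}.
As in~\cite{KM93,R21}, we grow tableaux and discard those of small weight.
The queries will not depend on the tableau being tested, so one sample serves all candidates.
We begin with a test for a single restriction.

\begin{claim}\label{claim:one}
Let $\kappa'\le\kappa$, let $g:M_{\kappa'}\to[-1,1]$, and let $0<\alpha\le1$ and $0<p\le1/2$.
There is a test that uses the values of $g$ at $O(\sqrt D\alpha^{-1}\log(1/p))$ independent uniform points and has the following property for each $U$ with $\sum_a\kappa'_a$ boxes.
Except with probability $p$, it accepts if $W_g(U)\ge5\alpha/4$ and rejects if $W_g(U)\le3\alpha/4$.
\end{claim}
\begin{proof}
Write $W=W_g(U)$.
For uniform $y\in M_{\kappa'}$, let $Y=\sqrt{|M_{\kappa'}|}\,g(y)\,(\psi_{U,Q}(y))_{\wt(Q)=\kappa'}$.
This vector has dimension at most $D$, and its mean $u$ satisfies $\|u\|_2^2=W$.
By orthonormality and $|g|\le1$, its covariance satisfies $\Sigma\preceq\E YY^{\mathsf T}\preceq I$.
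Take $R=\lceil2000\sqrt D/\alpha\rceil$ independent copies, and let
\[
\widetilde W=\frac1{R(R-1)}\sum_{j\ne l}\langle Y_j,Y_l\rangle .
\]
Then $\E\widetilde W=W$.
After substituting $Y_j=u+(Y_j-u)$, the linear and quadratic parts of $\widetilde W$ are uncorrelated, and
\[
\operatorname{Var}\widetilde W=\frac{4u^{\mathsf T}\Sigma u}{R}+\frac{2\tr\Sigma^2}{R(R-1)}\le\frac{4W}R+\frac{4D}{R^2}.
\]
By Chebyshev's inequality, $|\widetilde W-W|\ge\max\{W,\alpha\}/10$ with probability at most $400/(R\alpha)+400D/(R\alpha)^2<1/4$.
In both cases of the claim, $|W-\alpha|\ge\max\{W,\alpha\}/5$.
So comparing $\widetilde W$ with $\alpha$ gives the right answer with probability at least $3/4$, even if $\widetilde W$ is computed with error $\alpha/10$.
Take the majority of $O(\log(1/p))$ repetitions.
\end{proof}

By Eq.~\eqref{eq:avg}, a weight of $\tau^2$ may come from a few heavy restrictions or from many light ones.
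To cover both cases, we test the $j$th random restriction against a threshold proportional to $j$.
The total cost is then a harmonic sum.

\begin{theorem}\label{thm:test}
Let $f:M_\kappa\to[-1,1]$, let $i\le n$, and let $B$ be a positive integer.
There is a test that makes $O(B\sqrt D\,\tau^{-2}\log^2(2/\tau))$ non-adaptive queries, chosen independently of $U$, and has the following property for each $U$ with $i$ boxes.
Except with probability $e^{-B}$, it accepts if $W_f(U)\ge\tau^2$ and rejects if $W_f(U)\le\tau^2/4$.
\end{theorem}
\begin{proof}
Let $p=\tau^2/100$ and $h=p/B$.
For each integer $j$ with $B<j\le1/h$, draw an independent suffix $z_j$ as in Eq.~\eqref{eq:avg}.
Apply Claim~\ref{claim:one} to $f_{z_j}$ with $\alpha=jh$ and error $p$.
Let $Z$ be the number of these tests that accept, and accept if $Z\ge55B$.
The number of queries is
\[
O\Big(\sqrt D\log\frac1p\sum_{B<j\le1/h}\frac1{jh}\Big)=O\Big(\frac{B\sqrt D}{p}\log^2\frac1p\Big).
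\]

Let $X=W_{f_z}(U)\in[0,1]$, which has mean $W=W_f(U)$.
The $j$th test accepts with probability between $\Pr[X\ge5jh/4]-p$ and $\Pr[X\ge3jh/4]+p$.
For every $c>0$,
\[
W/c-1\le\sum_{j\ge1}\Pr[X\ge cj]\le W/c .
\]
When $c=5h/4$, the terms with $j>1/h$ vanish, and those with $j\le B$ contribute at most $B$.
The errors $p$ add up to at most $p/h=B$.
Hence
\[
\frac{4W}{5h}-3B\le\E Z\le\frac{4W}{3h}+B .
\]
This gives $\E Z\ge77B$ if $W\ge\tau^2$, and $\E Z\le35B$ if $W\le\tau^2/4$.
Since $Z$ is a sum of independent indicators, the Chernoff bound finishes the proof.
\end{proof}

The algorithm adds several boxes at a time, so that the union bound costs only $O(\log d)$ per box.

\begin{algorithm}[H]
\SetAlgoLined
Let $b\gets\lceil\log_d(2n/\tau)\rceil$, $B\gets\lceil\ln(32n^2d^b/\tau^2)\rceil$ and $L\gets\{\emptyset\}$

\For{$s\gets1$ \KwTo $\lceil n/b\rceil$}{
Let $i\gets\min\{sb,n\}$, and make a fresh set of queries as in Theorem~\ref{thm:test}

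Replace $L$ by the set of tableaux with $i$ boxes that extend a member of $L$ and pass the test

\If{$|L|>4/\tau^2$}{Stop and report failure}
}
Output $L$
\caption{Finding the heavy blocks}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:gl}]
If $b>n$, then $d^n<2n/\tau$, and we query all of $f$ and compute its coefficients directly.
So assume that $b\le n$.

In each round a member of $L$ has at most $d^b$ extensions, so at most $4nd^b/\tau^2$ tests are made in all.
The queries of a round are independent of its candidates.
Thus all tests behave as in Theorem~\ref{thm:test}, except with probability $1/(8n)$.
In that case every retained tableau has weight more than $\tau^2/4$, so the algorithm does not report failure.
If $W_f(T)\ge\tau^2$, then $W_f(U)\ge\tau^2$ whenever $T\supseteq U$, so $T$ is in the output.
Hence the list is $\tau$-correct.

Since $d^b\ge2n/\tau$, we have $B=O(b\log d)$, and so $\lceil n/b\rceil B=O(n\log d)$.
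This gives the bound on the queries, all of which can be chosen in advance.
The running time follows from $d^b\le2dn/\tau$ and Claim~\ref{claim:eval}, as $\poly(n,d,\log(2/\tau))$ bits of precision suffice.

For the second list, a pair with $|\widehat f(T,Q)|\ge\tau\sqrt{|M_\kappa|}$ has $T\in L$.
For uniform $x\in M_\kappa$, the variable $\sqrt{|M_\kappa|}f(x)\psi_{T,Q}(x)$ has mean $\widehat f(T,Q)/\sqrt{|M_\kappa|}$ and variance at most $1$.
There are at most $d^n$ pairs.
So medians of means on one fresh sample of size $O(n\log d/\tau^2)$ estimate all these means to within $\tau/5$, except with probability $1/(8n)$.
We compute the estimates for the at most $4D/\tau^2$ pairs with $T\in L$ and $\wt(Q)=\kappa$, and keep those of absolute value at least $3\tau/4$.
\end{proof}

\section{Lower bounds}

\subsection{The slice}

Let $k=\lfloor n/2\rfloor$, $N=\binom nk$ and $m=\lfloor n/10\rfloor$.
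Every $S\subseteq[n]\setminus[n-m]$ is the second row of a standard tableau, and we write $\psi_S$ for the corresponding unit vector on the slice.
A bounded function can correlate with $\psi_S$ only if $\psi_S$ is spread out, so we check this first.

\begin{claim}\label{claim:flat}
For large $n$ and every $S\subseteq[n]\setminus[n-m]$, we have $\|\psi_S\|_1\ge\sqrt N/2$.
\end{claim}
\begin{proof}
Draw $x$ with probability $\psi_S(x)^2$, and reveal $x_n,x_{n-1},\ldots$ in turn.
Let $k_t$ be the number of ones among $x_1,\ldots,x_t$, and let $b_t=2k_t-t$.
Fix $t>n-m$ and let $s=|S\cap[t-1]|$, so that $s<\min\{k_t,t-k_t\}$.
The recursion for the slice~\cite[Theorem 4.2]{R21} shows that, given $x_{t+1},\ldots,x_n$, the probability that $x_t=1$ is $(k_t-s)/(t-2s)$ if $t\notin S$, and $(t-k_t-s)/(t-2s)$ if $t\in S$.
That is, it equals
\[
\frac12\pm\frac{b_t}{2(t-2s)} .
\]
The same recursion shows that the first $n-m$ coordinates are uniform given the rest.

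Under the uniform distribution on the slice, the corresponding probability is $1/2+b_t/(2t)\in[1/4,3/4]$.
Since $t-2s\ge n/2$, the two probabilities differ by at most $2|b_t|/n$.
The relative entropy between Bernoulli distributions with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$, which here is at most $22b_t^2/n^2$.

We have $b_n^2\le1$ and $b_{t-1}=b_t-(2x_t-1)$, so $\E b_{t-1}^2\le(1+4/n)\E b_t^2+1$.
Hence $\E b_t^2\le m(1+4/n)^m\le2m$ for $t>n-m$.
By the chain rule, $\E\ln(N\psi_S(x)^2)\le44m^2/n^2\le1$.
Jensen's inequality now gives
\[
\|\psi_S\|_1/\sqrt N=\E\big[(N\psi_S(x)^2)^{-1/2}\big]\ge e^{-1/2}\ge1/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Choose $S\subseteq[n]\setminus[n-m]$ uniformly.
Let the values $f(x)\in\{-1,1\}$ be independent with means $4\tau\sign\psi_S(x)$.
Given $S$, the coefficient $\widehat f(S)$ has mean at least $2\tau\sqrt N$ and variance at most $1$.
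So it is at least $\tau\sqrt N$ with probability $1-o(1)$.
Therefore, with probability at least $1/2$, the algorithm outputs a list of size at most $4/\tau^2$ that contains $S$.

By Fano's inequality for lists, the mutual information between $S$ and the transcript is at least $(m/2)\ln2-\ln(8/\tau^2)=\Omega(n)$.
On the other hand, given $S$ and the past, the answer to a new query has relative entropy at most $16\tau^2$ from a uniform bit.
So $q$ queries give mutual information at most $16\tau^2q$, and $q=\Omega(n/\tau^2)$.
\end{proof}

\subsection{From signed measures to lower bounds}

For the other two parts we work on $[d]^n$, and choose the multislice at the end.
Let $2\le r\le d$ and $m=\lfloor n/\binom{r+1}2\rfloor$, and assume that $m\ge8$.
Let $\mu_j=(r-j+1)m$ for $2\le j\le r$, and put the remaining boxes in the first row, so that $\mu_1\ge rm$.
Let $T$ and $c_\mu$ be as in Claim~\ref{claim:product}.
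Each factor of $c_\mu$ is at least $m/n$, so $c_\mu$ is bounded below by a positive constant depending only on $r$.

Let $p=(r-1)d$ and $\ell=r(r-1)$.
Write $\theta\in\R^p$ as $(\theta_{ja})$ with $2\le j\le r$ and $a\in[d]$, and set $\theta_{1a}=0$.
For $x\in[d]^n$, let $\xi(x)\in\Z^p$ count, for each $j$ and $a$, the entries $t$ in row $j$ of $T$ with $x_t=a$.
Define
\[
F_\theta(x)=e^{\ii\langle\theta,\xi(x)\rangle},\qquad w(\theta)=d^{-n}\|P_TF_\theta\|_2^2,\qquad G_{jl}(\theta)=\frac1d\sum_{a=1}^de^{\ii(\theta_{ja}-\theta_{la})}.
\]
We regard $G=(G_{jl})_{j<l}$ as a vector in $\R^\ell$, with Euclidean norm $|G|$.
The next claim says that $F_\theta$ has large weight on $T$ when $|G(\theta)|$ is at most about $m^{-1/2}$, and only then.

\begin{claim}\label{claim:w}
For all $\theta$, we have $w(\theta)\le\exp(-m|G(\theta)|^2/\ell)$.
If $|G(\theta)|^2\le1/m$, then $w(\theta)\ge c_\mu e^{-2r}$.
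\end{claim}
\begin{proof}
Apply Claim~\ref{claim:product} to the unit vectors $v_j=d^{-1/2}(e^{\ii\theta_{ja}})_a$, whose inner products are the $G_{jl}$.
It gives $w=c_\mu\prod_{j=2}^r\Delta_j^m$.
By Fischer's determinant inequality, $\Delta_j\le1$ for all $j$, and $\Delta_r\le1-|G_{jl}|^2$ for all $j<l$.
The first bound follows since $c_\mu\le1$ and $\max|G_{jl}|^2\ge|G|^2/\ell$.

For the second, write the $j$th Gram matrix as $I+E$.
Then $\tr E=0$ and $\tr E^2\le2/m\le1/4$.
As $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $\ln\Delta_j\ge-2/m$.
\end{proof}

We now reduce the lower bounds to the construction of a signed measure $\nu$.
We write $\nu_+$ and $\nu_-$ for its positive and negative parts.

\begin{claim}\label{claim:reduce}
For every $0<\alpha\le1$ there is $c=c(\alpha)>0$ with the following property.
Let $\nu$ be a signed measure on $\R^p$ of total variation at most $1$ such that
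\[
\int w\,d\nu_+\ge\alpha,\qquad\int w\,d\nu_-\le10^{-10}\alpha^4,\qquad\Big|\int e^{\ii\langle\theta,\xi\rangle}d\nu(\theta)\Big|\le\eps\quad\text{for all }\xi\in\Z^p .
\]
Suppose that $\eps,\tau\le c$ and $(n+1)^{rd}\le c\tau^2d^n$.
Then on some multislice with $d$ letters, every algorithm as in Theorem~\ref{thm:lower} needs at least $c/(\eps\tau^2\sqrt{n\log d})$ queries.
\end{claim}
\begin{proof}
We first build two random bounded functions.
Let
\[
K_\pm(x,y)=\operatorname{Re}\int F_\theta(x)\overline{F_\theta(y)}\,d\nu_\pm(\theta).
\]
These matrices are positive semidefinite, and each has a constant diagonal that is at most $1$.
Their entries differ by at most $\eps$.
Since $P_T$ is real and symmetric, $d^{-n}\tr(P_TK_\pm)=\int w\,d\nu_\pm$.
Let $g_\pm$ be independent centered Gaussian functions on $[d]^n$ with covariances $K_\pm$.
Set $\eta^2=10^{-5}\alpha^2$ and $h_\pm(x)=\frac12\sin(\eta g_\pm(x))$.
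The Gaussian characteristic function gives
\[
\E\,h_\pm(x)h_\pm(y)=\tfrac14e^{-\eta^2K_\pm(x,x)}\sinh\big(\eta^2K_\pm(x,y)\big).
\]
By the Schur product theorem, the matrix with entries $\sinh(\eta^2K_\pm(x,y))-\eta^2K_\pm(x,y)$ is positive semidefinite.
Its diagonal entries are at most $\eta^6$.

Let $\kappa$ be the weight of an independent uniform string in $[d]^n$.
For a function $h$ on $[d]^n$, let $W(h)$ be the weight of $T$ in the restriction of $h$ to $M_\kappa$.
Then $\E_\kappa W(h)=d^{-n}\|P_Th\|_2^2$.
With $\gamma=\eta^2\alpha/24$, it follows that
\[
\E W(h_+)\ge\frac{\eta^2\alpha}{4e}\ge2\gamma,\qquad\E W(h_-)\le\frac{10^{-10}\alpha^4\eta^2+\eta^6}{4}=\frac{\eta^6}2\le\frac{\gamma^2}{256}.
\]
Since $W(h_+)\le1$, the first bound gives $\Pr[W(h_+)\ge\gamma]\ge\gamma$.
The second gives $\Pr[W(h_-)\ge\gamma/64]\le\gamma/4$.

Next we round to Boolean functions.
Let $\delta=2\tau/\sqrt\gamma$, which is at most $1$ if $c$ is small.
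Given $h_\pm$, let the values $f_\pm(x)\in\{-1,1\}$ be independent with means $\delta h_\pm(x)$.
A semistandard tableau of shape $\mu$ is determined by the number of times each letter occurs in each row, so $\tr P_T\le(n+1)^{rd}$.
Hence
\[
\E W(f_\pm-\delta h_\pm)\le d^{-n}\tr P_T\le c\tau^2 .
\]
For small $c$, we therefore have $W(f_\pm-\delta h_\pm)\le\tau^2/16$ except with probability $\gamma/8$.
As $\sqrt W$ is a seminorm,
\[
\Pr[W(f_+)\ge\tau^2]-\Pr[W(f_-)\ge\tau^2/4]\ge\gamma-\frac\gamma8-\frac\gamma4-\frac\gamma8=\frac\gamma2 .
\]
Fix a value of $\kappa$ for which this difference, conditioned on $\kappa$, is at least $\gamma/2$.

Suppose that an algorithm for $M_\kappa$ makes $q$ queries.
Repeat it $O(\log(1/\gamma))$ times, and accept if most of the lists contain $T$.
This errs with probability at most $\gamma/8$ when the weight of $T$ is at least $\tau^2$ or less than $\tau^2/4$.
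Fixing the random bits, we obtain a decision tree $A$ of depth $q'=O(q\log(1/\gamma))$ with $\E A(f_+)-\E A(f_-)\ge\gamma/4$.

Finally, extend $A$ multilinearly and let $\Gamma(g)=A\big((\frac\delta2\sin(\eta g(x)))_x\big)$, so that $\E A(f_\pm)=\E\Gamma(g_\pm)$.
We have $|\partial_x^2\Gamma|\le\delta|\partial_xA|$, and $|\partial_x\partial_y\Gamma|\le\delta^2|\partial_x\partial_yA|$ for $x\ne y$.
The derivatives of $A$ are taken at a point with coordinates in $[-1/2,1/2]$.
Eq.~\eqref{eq:interp} and Claim~\ref{claim:tree} give
\[
\frac\gamma4\le O(\eps)\Big(\delta\sqrt{q'}+\delta^2q'\sqrt{n\log d}\Big)\le O(\eps)\Big(1+\delta^2q'\sqrt{n\log d}\Big).
\]
If $c$ is small, this forces $q'=\Omega\big(\gamma^2/(\eps\tau^2\sqrt{n\log d})\big)$, which proves the claim.
\end{proof}

\subsection{A fixed number of letters}

The measure $\nu$ will be positive near the set $G=0$ and will oscillate across it.
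Curvature then makes all of its Fourier coefficients small.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Let $r=\lfloor d/4\rfloor+1$.
Implied constants in this proof may depend on $d$.

Let $\theta^0_{ja}=2\pi(j-1)a/d$, so that $G(\theta^0)=0$.
The derivative of $G$ at $\theta^0$ is onto $\R^\ell$.
Indeed, moving the $l$th row of $\theta$ in the direction $u\in\R^d$ changes $G_{jl}$, for $j<l$, at the rate
\[
-\frac\ii d\sum_ae^{2\pi\ii(j-l)a/d}u_a .
\]
These rates take all values in $\C^{l-1}$, because the frequencies $l-j$ are distinct and lie strictly between $0$ and $d/2$.
The $l$th row does not affect $G_{jl'}$ for $j<l'<l$.
So the derivative is block triangular with surjective diagonal blocks.

For $A\in\R^\ell$, let $S_A(\theta)=\langle A,G(\theta)\rangle$.
Choose $A^0$ so that
\[
S_{A^0}(\theta)=\frac1r\sum_{l=2}^r\operatorname{Re}\big(e^{\ii}G_{1l}(\theta)\big)=\frac1{rd}\sum_{l=2}^r\sum_{a=1}^d\cos(1-\theta_{la}).
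\]
Then $|A^0|\le1/2$.
The Hessian $H$ of $S_{A^0}$ at $\theta^0$ is diagonal, and it is invertible because $\pi$ is irrational.
Let $\sigma>0$ be its least singular value.
Choose closed balls $\mathcal B$ around $\theta^0$ and $\mathcal A$ around $A^0$, with $\mathcal A$ inside the unit ball, small enough that two conditions hold.
The derivative of $G$ is onto throughout $\mathcal B$.
For $\theta\in\mathcal B$ and $A\in\mathcal A$, the Hessian of $S_A$ at $\theta$ is within $\sigma/2$ of $H$ in operator norm.

Let $\phi\ge0$ be smooth and supported in the interior of $\mathcal B$, with $\phi(\theta^0)>0$.
Since $G$ is a submersion there, the image of $\phi(\theta)\,d\theta$ under $G$ has a continuous, compactly supported density $\rho$ with $\rho(0)>0$.
Let $\beta$ be a smooth probability density on $\R^\ell$ supported in $\mathcal A$, and let
\[
\Phi(y)=\int\beta(A)\cos\langle A,y\rangle\,dA .
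\]
This is a Schwartz function, and $\Phi(y)\ge1/2$ for $|y|\le1$.
For a constant $0<s\le1$ to be chosen, let $\Lambda=s\sqrt m$ and
\[
d\nu(\theta)=\frac{\Lambda^\ell}{\|\rho\|_\infty\|\Phi\|_1}\,\phi(\theta)\,\Phi\big(\Lambda G(\theta)\big)\,d\theta .
\]
Changing variables to $y=G(\theta)$ shows that $\nu$ has total variation at most $1$.

On the set where $|G|\le m^{-1/2}$, we have $\Phi(\Lambda G)\ge1/2$ and $w\ge c_\mu e^{-2r}$.
This set has measure $\Omega(m^{-\ell/2})$ under $\phi(\theta)\,d\theta$ when $n$ is large.
So $\int w\,d\nu_+\ge c_ds^\ell$, for a constant $0<c_d\le1$ that does not depend on $s$.
The measure $\nu_-$ lives on the set where $|G|>1/\Lambda$, so $\int w\,d\nu_-\le\exp(-1/(\ell s^2))$ by Claim~\ref{claim:w}.
Fix $s$ so small that the first two conditions of Claim~\ref{claim:reduce} hold with $\alpha=c_ds^\ell$.

For the third condition, let $A\in\mathcal A$ and $\xi\in\Z^p$, and consider
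\[
I=\int\phi(\theta)\,e^{\pm\ii\Lambda S_A(\theta)+\ii\langle\theta,\xi\rangle}d\theta .
\]
We use a standard differencing argument (see~\cite[Chapter VIII]{St93}).
Expanding $|I|^2$ gives $|I|^2\le\int_{\R^p}|J(u)|\,du$, where
\[
J(u)=\int\phi(\theta+u)\phi(\theta)\,e^{\pm\ii\Lambda(S_A(\theta+u)-S_A(\theta))}d\theta
\]
does not depend on $\xi$.
When $\theta$ and $\theta+u$ lie in $\mathcal B$, the function $(S_A(\theta+u)-S_A(\theta))/|u|$ has gradient of norm at least $\sigma/2$, by the condition on the Hessians.
Its derivatives of each order are bounded uniformly in $u$ and $A$.
Integrating by parts $p+1$ times gives $|J(u)|=O((1+\Lambda|u|)^{-p-1})$.
Hence $|I|=O(\Lambda^{-p/2})$, uniformly in $A$ and $\xi$.

Averaging over $A$ and the two signs, we may take
\[
\eps=O\big(\Lambda^{\ell-p/2}\big)=O\big(n^{-(r-1)(d-2r)/4}\big).
\]
If $d$ has remainder $e$ modulo $4$, then
\[
\frac{(r-1)(d-2r)}4=\frac{(d-2)^2-(e-2)^2}{32}\ge\frac{d(d-4)}{32}>0 .
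\]
The remaining hypotheses of Claim~\ref{claim:reduce} hold for large $n$ and $2^{-n/100}\le\tau\le c(\alpha)$, and the result follows.
\end{proof}

\subsection{The symmetric group}

Here two rows suffice, and we let the number of letters grow.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 3]
Let $r=2$, so that $\ell=2$, $m=\lfloor n/3\rfloor$ and $c_\mu\ge1/6$.
Let $d=2\lfloor s\sqrt m/2\rfloor$ for a constant $0<s\le1$ to be chosen.
We use only $\theta\in\{0,\pi\}^d$.
Writing $y_a=e^{\ii\theta_{2a}}\in\{-1,1\}$, we have $G=\frac1d\sum_ay_a$.

Let $\beta$ be a smooth probability density on $\R$ supported in $[\pi/6,\pi/3]$.
Let $\Phi(t)=\int\beta(A)\cos(At)\,dA$ and $B=\sum_{t\in\Z}|\Phi(t)|$.
Then $\Phi(0)=1$, and $B\ge1$ is a finite constant.
Define
\[
\nu(\{\theta\})=\frac{\Phi(y_1+\cdots+y_d)}{B\binom d{d/2}} .
\]
The total variation is at most $1$.
The set where $G=0$ has measure $1/B$, and $w=c_\mu$ on it.
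So $\int w\,d\nu_+\ge\alpha$ for $\alpha=1/(6B)$.
The measure $\nu_-$ lives on the set where $|G|\ge2/d$, so $\int w\,d\nu_-\le\exp(-2/s^2)$ by Claim~\ref{claim:w}.
Fix $s$ so that this is at most $10^{-10}\alpha^4$.

Suppose that $\xi\in\Z^d$ has $j$ odd entries.
For uniform $y$ and $A\in[\pi/6,\pi/3]$,
\[
\Big|\E\Big[e^{\pm\ii A\sum_ay_a}\prod_ay_a^{\xi_a}\Big]\Big|=(\cos A)^{d-j}(\sin A)^j\le(\sqrt3/2)^d .
\]
Since $\binom d{d/2}\ge2^d/(d+1)$, we may take $\eps=(d+1)(\sqrt3/2)^d=2^{-\Omega(\sqrt n)}$.
For large $n$ and $2^{-n/100}\le\tau\le c(\alpha)$, Claim~\ref{claim:reduce} gives a multislice $M_\kappa$ on which $2^{\Omega(\sqrt n)}$ queries are needed.

It remains to pass to the symmetric group.
Choose $\chi:[n]\to[d]$ with $|\chi^{-1}(a)|=\kappa_a$ for all $a$.
For $f:M_\kappa\to\R$ and a permutation $x$, let $f'(x)=f(\chi(x_1),\ldots,\chi(x_n))$.
The map $f\mapsto f'$ commutes with the action of $S_n$ and preserves the mean square.
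By the third item of Theorem~\ref{thm:basis}, every tableau has the same weight in $f'$ as in $f$.
A query to $f'$ costs one query to $f$, so the lower bound carries over.
\end{proof}

\end{document}
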